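# IRREDUCIBLE SEMI-MARKOV CONTROL MODELS: COMMON PETITE SETS AND AVERAGE COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider semi-Markov control models on Borel spaces, with a strongly continuous transition law, in which each stationary policy induces an irreducible chain. The irreducibility measure may depend on the policy. (i) For compact control sets, the state space is a countable union of sets that are petite for all stationary policies at once, although a common minorizing measure need not exist. (ii) Suppose the model is nonexplosive, the mean holding times are positive, bounded and continuous, and the cost is bounded below, inf-compact and near-monotone for each stationary policy separately. Then the average cost optimality equation has a solution, and a stationary policy is strong optimal on the nonempty set where this solution is finite. The solution can be taken finite everywhere if and only if some stationary policy is regular. No drift, minorization or ergodicity condition common to the policies is assumed.

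2020 *Mathematics Subject Classification*: 90C40, 93E20, 60J05.

*Key words and phrases*: semi-Markov control models, average cost, optimality equation, petite sets, special functions, simultaneous Doeblin condition.

## 1. Introduction

The subject of this paper is the average cost (AC) problem for semi-Markov control models (SMCMs) on Borel spaces, when the probabilistic hypotheses are imposed on one stationary policy at a time. Our main result (Theorem 3.7) gives a solution to the average cost optimality equation (ACOE), and a stationary policy that is strong AC-optimal wherever the solution is finite. Besides standard continuity, inf-compactness, boundedness and nonexplosion conditions, two hypotheses suffice. First, each stationary policy induces an irreducible chain. Second, for some level above the optimal average cost, the states at which a policy's cost rate is below that level form a petite set for that policy.

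Luque-Vásquez and Hernández-Lerma [13] obtained the ACOE from three objects shared by all stationary policies: an irreducibility measure, a minorizing measure and a geometric Lyapunov function. The other general theorems known to us also have some hypothesis of this kind. A common minorization or uniform geometric ergodicity is used in [7, 9, 11, 19]. For costs that penalize instability, as in Borkar's countable-state theory [2], Meyn [14] requires a minorization of the resolvents that is uniform over the policies involved, and Arapostathis and Borkar [1] require a small set for the controlled chain. The vanishing-discount approach assumes bounds on the relative discounted values [18], with equicontinuity if the equation is wanted [6]. The method of [8] relies on joint continuity and yields an optimal pair of policy and initial distribution.

For a single chain, by contrast, a minorization is a consequence of irreducibility [10]. We show how much of this fact survives in the presence of control.

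(a) If the control sets are compact, irreducibility of each stationary policy yields sets that are petite for all of them, with an estimate that also covers history-dependent policies (Theorem 3.9). No common irreducibility measure is needed; Yu [20] has shown that one may fail to exist. The conclusion cannot be improved to a common minorizing measure, even with two controls (Example 7.1).

(b) Bounds on expected sums up to an entrance time, known for each stationary policy with its own constant, hold uniformly when the target set has measure close to one (Theorem 3.8). This is a form of the simultaneous Doeblin condition, whose countable-state versions are studied in [3, 4]. The restriction on the target set is necessary, and uniform geometric ergodicity does not follow (Example 7.2).

(c) This much uniformity suffices for the ACOE. Some policies may be transient, the optimal embedded chain may be null recurrent, and the control sets need not be compact. The main theorem of [13] is a special case (Corollary 3.10).

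Several of our tools are borrowed. Special functions are due to Neveu [16]; see also [17]. Lemma 5.1 is a gliding-hump argument. The passage to the lower limit in Lemma 6.3 follows Schäl [18]. The use of policy improvement to turn an optimality inequality into an almost-everywhere equality comes from [13, §6] and [9, §10.3], although we do not need policy iteration to converge. We treat only strongly continuous transition laws and the ratio form of the criterion, so the known results for weakly continuous models are not contained in ours.

Section 2 describes the model, and Section 3 states the hypotheses and results. Section 4 collects preliminary facts. The two uniformity theorems are proved in Section 5, and the main theorem and its corollaries in Section 6. Section 7 contains three examples.

*Terminology and notation.* "Measurable" means Borel measurable, and sets and functions are measurable unless stated otherwise. We write $\|\cdot\|$ for the supremum norm, $I_B$ for the indicator of $B$, and $g^+$, $g^-$ for the positive and negative parts of $g$.

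## 2. The control model

We use the SMCM $(X,A,\{A(x)\},Q,F,D,d)$ of [13]. The state space $X$ and the control space $A$ are Borel spaces. The set $\mathbf K=\{(x,a):a\in A(x)\}$ is Borel, and the class $\mathbf F$ of measurable $f:X\to A$ with $f(x)\in A(x)$ is nonempty. When the control $a$ is used in the state $x$, the next state has law $Q(\cdot|x,a)$ and the sojourn time has distribution $F(\cdot|x,a)$, with mean $\tau(x,a)$. A lump cost $D$ and a cost rate $d$ give the real-valued cost per stage $C:=D+\tau d$.

Let $\Pi$ be the class of all randomized, history-dependent policies. The elements of $\mathbf F$ are the *stationary* policies. A policy $\pi$ and an initial state $x$ determine the law $P_x^\pi$ of the states and controls $(x_n,a_n)$, with expectation $E_x^\pi$.

**Definition 2.1.** Put
$$
J_n(\pi,x):=\frac{E_x^\pi\sum_{k<n}C(x_k,a_k)}{E_x^\pi\sum_{k<n}\tau(x_k,a_k)},\qquad J(\pi,x):=\limsup_{n\to\infty}J_n(\pi,x),\qquad j:=\inf_{\pi,x}J(\pi,x).
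$$
A policy $\pi^*$ is *strong AC-optimal at* $x$ if $J(\pi^*,x)\le\liminf_nJ_n(\pi,x)$ for every $\pi\in\Pi$.

**Remark 2.2.** We abbreviate $Qu(x,a):=\int u(y)\,Q(dy|x,a)$. For $f\in\mathbf F$ we write $Q_f(\cdot|x):=Q(\cdot|x,f(x))$ and $g_f(x):=g(x,f(x))$. Minima and maxima over $a$ are taken over $A(x)$. The entrance time of $B$ is $\sigma_B:=\inf\{n\ge0:x_n\in B\}$. A function $g:\mathbf K\to(-\infty,\infty]$ is *inf-compact* if $\{a\in A(x):g(x,a)\le r\}$ is compact for all $x\in X$ and $r\in\mathbb R$. When $A(x)$ is compact, this just means that $g$ is lower semicontinuous (l.s.c.) in $a$.

## 3. Assumptions and main results

Let $P$ be an irreducible transition kernel on $X$, with a maximal irreducibility probability measure $\psi$. A set $B$ is *accessible* if $\psi(B)>0$ and *full* if $\psi(B)=1$. It is *absorbing* if $B\ne\emptyset$ and $P(B|x)=1$ on $B$. We use the following facts [15, Propositions 4.2.2 and 4.2.3]:

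- A set is accessible if and only if it is reached with positive probability from every state.
- Every absorbing set is full, and every full set contains an absorbing set.

A set $S$ is *petite* if $\sum_nb_nP^n(\cdot|x)\ge\mu(\cdot)$ on $S$, for some probability vector $(b_n)$ and some measure $\mu\neq0$.

**Definition 3.1.** A bounded function $s\ge0$ on $X$ is *special* for $P$ if
$$
G_Bs(x):=E_x\sum_{n<\sigma_B}s(x_n)
$$
is bounded in $x$ for each accessible set $B$.

In that case, with $b:=\|s\|+\|G_Bs\|$,
$$
s+PG_Bs\le G_Bs+bI_B.\tag{1}
$$

**Remark 3.2.** For accessible $B$, the function $p_B(x):=E_x2^{-\sigma_B}$ is strictly positive. It satisfies $p_B\ge\frac12Pp_B$, with equality off $B$. Thus $Pp_B-p_B=p_B$ off $B$, and so $G_Bp_B\le1$. Consequently, $s$ is special if for each accessible $B$ it is dominated by a multiple of $p_B$. Since $p_B\ge2^{-n}P^np_B$, this covers two standard cases:

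(a) $P^n(\cdot|x)\ge s(x)\nu(\cdot)$ for some $n\geq 1$ and some probability measure $\nu$.

(b) $s$ is bounded and vanishes off a petite set $S$. Indeed, $\sum_nb_nP^np_B\ge\int p_B\,d\mu>0$ on $S$, and discarding a tail of the series gives $\inf_Sp_B>0$.

**Assumption 3.3.** (a) $Qu(x,\cdot)$ is continuous on $A(x)$ for each $x\in X$ and each bounded $u$.

(b) For each $f\in\mathbf F$ the kernel $Q_f$ is irreducible. We denote by $\psi_f$ a maximal irreducibility probability measure for it.

**Assumption 3.4.** (a) $C$ is bounded below and inf-compact.

(b) $\tau$ is continuous in $a$, and $0<\tau\le M$ for some constant $M$.

(c) $\sum_n\tau_f(x_n)=\infty$ $P_x^f$-a.s., for each $f\in\mathbf F$ and $x\in X$.

The nonexplosion condition (c) holds if $\inf\tau>0$. It also holds if each $Q_f$ is Harris recurrent.

**Assumption 3.5** (near-monotonicity). There is a real number $\bar\lambda>j$ such that, for each $f\in\mathbf F$, the function $(\bar\lambda\tau_f-C_f)^+$ is special for $Q_f$.

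By Remark 3.2, it suffices that $\{x:C_f(x)/\tau_f(x)<\bar\lambda\}$ be petite for $Q_f$. The set, the sampling distribution and the minorizing measure may all depend on $f$.

**Definition 3.6.** (a) For $h:X\to(-\infty,\infty]$, the pair $(j,h)$ *solves the ACOE* if
$$
h(x)=\min_a\{C(x,a)-j\tau(x,a)+Qh(x,a)\}\qquad\forall x\in X.\tag{2}
$$

(b) A policy $f\in\mathbf F$ is *regular* if $E_x^f\sum_{n<\sigma_B}(|C_f|+\tau_f)(x_n)<\infty$ for every $x\in X$ and every $B$ with $\psi_f(B)>0$.

Our main result is the following.

**Theorem 3.7.** *Under Assumptions 3.3–3.5, the number $j$ is finite, and:*

(a) *There is $h:X\to[0,\infty]$, with $X_0:=\{h<\infty\}$ nonempty, such that $(j,h)$ solves the ACOE. The minimum in (2) is attained by some $f\in\mathbf F$.*

(b) *For any such $f$, the set $X_0$ is absorbing and $Q_f$ is Harris recurrent on $X_0$. It is positive Harris recurrent there if $\inf\tau>0$. Moreover,*
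$$
\lim_nJ_n(f,x)=j\le\liminf_nJ_n(\pi,y)\qquad\forall x\in X_0,\ y\in X,\ \pi\in\Pi.
$$
*In particular, $f$ is strong AC-optimal at every $x\in X_0$.*

(c) *One can choose $h$ with $X_0=X$ if and only if some stationary policy is regular. If*
$$
|C_{f_0}|+\tau_{f_0}+Q_{f_0}V\le V+s_0\tag{3}
$$
*for one $f_0\in\mathbf F$, a finite function $V\ge0$, and a function $s_0$ that is special for $Q_{f_0}$, then $h$ can be chosen below a multiple of $1+V$.*

The proof rests on the next theorem, which turns policy-by-policy bounds into a uniform one.

**Theorem 3.8.** *Suppose that Assumption 3.3 holds. Fix $f_0\in\mathbf F$ and put $\varphi:=\psi_{f_0}$. Let $\ell:\mathbf K\to\mathbb R$ be inf-compact, with $\ell_f^-$ special for $Q_f$ for each $f\in\mathbf F$. Then there are $\varepsilon\in(0,1)$ and $R<\infty$ with the following property. For every $B$ with $\varphi(B)\ge1-\varepsilon$ there is $u:X\to[0,R]$ such that*
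$$
Qu(x,a)-u(x)\le\ell(x,a)\qquad\forall x\notin B,\ a\in A(x).\tag{4}
$$

For instance, let the control sets be compact, and let $s$ be special for each $Q_f$. Taking $\ell=-s$ gives $E_x^\pi\sum_{n<\sigma_B}s(x_n)\le R$ for all $x\in X$, all $\pi\in\Pi$, and all such $B$. The next theorem shows that a strictly positive $s$ of this kind always exists.

**Theorem 3.9.** *Suppose that Assumption 3.3 holds and that each $A(x)$ is compact. Fix $f_0\in\mathbf F$ and put $\varphi:=\psi_{f_0}$. Then there are $w:X\to(0,1]$ and $\varepsilon,\delta>0$ such that:*

(a) *$E_x^\pi2^{-\sigma_B}\ge\delta w(x)$ for all $x\in X$, all $\pi\in\Pi$, and all $B$ with $\varphi(B)\ge1-\varepsilon$.*

(b) *For every $f\in\mathbf F$, the function $w$ is special for $Q_f$, and the sets $\{w\ge t\}$, $0<t\le1$, are petite and accessible for $Q_f$.*

(c) *If $B$ is accessible for every $Q_f$, then the inequality in* (a) *holds for $B$, with a positive constant $\delta_B$ in place of $\delta$.*

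Part (c) applies to every set of positive $\psi$-measure when the policies have a common irreducibility measure $\psi$, as in [13, Assumption 3.3].

Our first corollary allows costs that are unbounded in both directions.

**Corollary 3.10.** *Suppose that Assumption 3.3 holds, each $A(x)$ is compact, $C$ is l.s.c. in $a$, and $\tau$ is continuous in $a$ with $0<m\le\tau\le M$. Suppose there are $v:X\to[1,\infty)$, $\gamma>0$ and $\alpha\in(0,1)$ such that $|C|\le\gamma v$, $Qv$ is finite and continuous in $a$, and*
$$
Q_fv\le\alpha v+s_f\qquad\forall f\in\mathbf F,
$$
*where $s_f$ is special for $Q_f$. Then the ACOE has a solution $(j,h)$ with $h/v$ bounded, and the minimum in (2) is attained in $\mathbf F$. Every minimizer is strong AC-optimal at every state, with average cost $j$.*

By Remark 3.2(a), the hypotheses of [13, Theorem 3.5] imply these, with $s_f=\|\nu\|_v\phi_f$ in the notation of that paper. Our second corollary has no stability hypothesis other than recurrence, which may be null. It is a controlled version of Neveu's solution of the Poisson equation [16].

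**Corollary 3.11.** *Suppose that Assumption 3.3(a) holds, each $A(x)$ is compact, and each $Q_f$ is Harris recurrent. Let $w$ be as in Theorem 3.9. Suppose that $C$ is l.s.c. in $a$, $\tau$ is positive and continuous in $a$, and $|C|+\tau\le\gamma w$ for some constant $\gamma$. Then the ACOE has a solution $(j,h)$ with $h$ bounded, and the minimum in (2) is attained in $\mathbf F$. Every minimizer is strong AC-optimal at every state.*

Assumption 3.3 is in force in Sections 4–6.

## 4. Preliminary results

The first lemma is standard; cf. [5].

**Lemma 4.1.** (a) *If $g$ is inf-compact, then $g^*(x):=\min_ag(x,a)$ is measurable, and $g^*=g_f$ for some $f\in\mathbf F$.*

(b) *If inf-compact functions $g_n$ increase to $g$, then $g$ is inf-compact and $g_n^*\uparrow g^*$.*

*Proof.* (a) The minimum is attained, by compactness. A Borel set with compact sections has a Borel projection and a Borel selector on that projection [12, Theorem 18.18]. Apply this first to the sets $\{g\le r\}$ and then to $\{g=g^*<\infty\}$. Where $g^*=\infty$, use any fixed element of $\mathbf F$.

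(b) The level sets of $g$ are intersections of those of the $g_n$. If $r:=\sup_ng_n^*(x)<\infty$, the compact sets $\{a:g_n(x,a)\le r\}$ are nonempty and decreasing, so they have a common point. ∎

If $u$ is bounded below, then $Qu$ is l.s.c. in $a$, by monotone convergence. Hence $g+Qu$ is inf-compact whenever $g$ is. We use this without further mention.

**Lemma 4.2.** (a) *For $f,f'\in\mathbf F$, every $Q_f$-absorbing set meets every $Q_{f'}$-absorbing set. Consequently, $\psi_f(B)=1$ implies $\psi_{f'}(B)>0$.*

(b) *If $g\ge0$ is bounded on each section $\{x\}\times A(x)$, and each $g_f$ is bounded, then $g$ is bounded on $\mathbf K$.*

*Proof.* (a) Otherwise the policy equal to $f$ on the first set and to $f'$ elsewhere would have two disjoint absorbing sets, and both would be full. For the second assertion, if $\psi_{f'}(B)=0$, choose a $Q_f$-absorbing subset of $B$ and a $Q_{f'}$-absorbing subset of $B^c$.

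(b) Otherwise $g(y_i,b_i)\to\infty$ for some distinct states $y_i$ and some $b_i\in A(y_i)$. A stationary policy can be redefined at these countably many states so that $f(y_i)=b_i$. ∎

**Lemma 4.3.** *Suppose there is a real-valued inf-compact function $g$ on $\mathbf K$. For each probability measure $\psi$ on $X$ there is a probability measure $\mu\gg\psi$ with the following property. Every set $Y_0$ with $\mu(Y_0)=1$ contains a set $Y$ with $\mu(Y)=1$ and*
$$
Q(Y|x,a)=1\qquad\forall x\in Y,\ a\in A(x).
$$

*Proof.* Let $(b_i)_{i\geq 1}$ be dense in $A$, and let $f_{in}\in\mathbf F$ minimize $g(x,a)+n\operatorname{dist}(a,b_i)$. For $a\in A(x)$,
$$
\operatorname{dist}(f_{in}(x),a)\le2\operatorname{dist}(a,b_i)+[g(x,a)-g^*(x)]/n .
$$
So the points $f_{in}(x)$ are dense in $A(x)$. By Assumption 3.3(a), each $Q(\cdot|x,a)$ is therefore absolutely continuous with respect to $\Lambda(\cdot|x)$, where $\Lambda:=\sum_{i,n\ge1}2^{-i-n}Q_{f_{in}}$. Take
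$$
\mu:=\sum_{n\ge0}2^{-n-1}\psi\Lambda^n,\qquad Y:=\{x:\Lambda^n(Y_0|x)=1\text{ for all }n\ge0\}.
$$
Then $\mu(Y)=1$ because $\mu\Lambda^n\ll\mu$, and $\Lambda(Y|x)=1$ on $Y$. ∎

We now construct the sets that play the role of the finite sets in a countable model. Fix $\varphi=\psi_{f_0}$ and an inf-compact function $c:\mathbf K\to[0,\infty)$. For $B\subset X$ and $n\ge1$, let $\rho_{B,n}$ be the unique bounded solution of
$$
\rho=n\ \text{ on }B,\qquad\rho=\min\Big\{n,\ \min_a\big[c+\tfrac12Q\rho\big]\Big\}\ \text{ off }B.\tag{5}
$$
The right side defines a monotone contraction. Hence $0\le\rho_{B,n}\le n$, and $\rho_{B,n}$ increases with $B$ and with $n$. Put
$$
\Gamma_{L,n}:=\{x:\rho_{B,n}(x)\ge L\text{ for every }B\text{ with }\varphi(B)>1-2^{-n}\}.
$$
These sets increase with $n$; we do not claim that they are Borel. Call a Borel set $S$ a *Doeblin set* (for $c$ and $\varphi$) if for every integer $L\ge1$ there is $n$ with $S\subset\Gamma_{L,n}$. A finite union of Doeblin sets is a Doeblin set.

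**Lemma 4.4.** *For every probability measure $\mu$ on $X$ and every $\eta>0$, there is a Doeblin set $S$ with $\mu(S)>1-\eta$.*

*Proof.* We first show that $\bigcup_n\Gamma_{L,n}=X$ for each $L$. Suppose $x$ is outside this union. Then there are sets $B_n$ with $\varphi(B_n)>1-2^{-n}$ and $\rho_{B_n,n}(x)<L$. The sets $H_n:=\bigcap_{i\ge n}B_i$ increase to a set $H$ with $\varphi(H)=1$. The functions $\rho_n:=\rho_{H_n,n}$ increase to a function $\rho$ with $\rho(x)\le L$ and $\rho=\infty$ on $H$.

If $\rho(y)<\infty$, then (5) gives $\rho_n(y)=\min_a[c+\frac12Q\rho_n](y,a)$ for $n>\rho(y)$. By Lemma 4.1 there is $f\in\mathbf F$ with $\rho=c_f+\frac12Q_f\rho$ on $\{\rho<\infty\}$. This set contains $x$, so it is $Q_f$-absorbing. It is also disjoint from $H$, which contradicts Lemma 4.2(a).

Next we show that $\Gamma_{L,n}$ is universally measurable. By monotonicity in $B$ and inner regularity of $\varphi$, only closed sets $B$ need be used in its definition. Let $(O_i)$ be a countable base of $X$, and for $z\in\{0,1\}^{\mathbb N}$ put
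$$
B_z:=X\setminus\bigcup_{i:z_i=1}O_i .
$$
Every closed set has this form, and $\{(x,z):x\in B_z\}$ is Borel. So $\varphi(B_z)$ is Borel in $z$. Also $\rho_{B_z,n}(x)$ is Borel in $(x,z)$: apply Lemma 4.1(a), on the state space $X\times\{0,1\}^{\mathbb N}$, to the successive approximations of (5). The complement of $\Gamma_{L,n}$ is the projection of the Borel set
$$
\{(x,z):\varphi(B_z)>1-2^{-n},\ \rho_{B_z,n}(x)<L\}.
$$
It is therefore analytic, and hence universally measurable [12, Theorem 21.10].

Finally, choose $n_L$ with $\mu(\Gamma_{L,n_L})>1-\eta2^{-L}$. Let $S$ be a Borel subset of $\bigcap_L\Gamma_{L,n_L}$ with the same $\mu$-measure. ∎

## 5. Proofs of Theorems 3.8 and 3.9

Let $\ell$ and $\varphi$ be as in Theorem 3.8, and put
$$
c:=\ell^+,\qquad s:=\ell^-,\qquad\ell':=\tfrac12c-s.
$$
Both $c$ and $\ell'$ are inf-compact. By Lemmas 4.1(a) and 4.2(b), $s$ is bounded. Define
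$$
U(S):=\sup_{f\in\mathbf F}\ \sup_{x\in X}\ E_x^f\sum_{n<\sigma_S}s_f(x_n).
$$

**Lemma 5.1.** *$U(S)<\infty$ for some Doeblin set $S$ (for $c$ and $\varphi$).*

*Proof.* Suppose not. We construct Doeblin sets $\emptyset=S_1\subset S_2\subset\cdots$. Given $S_i$, choose $y_i\in X$, $f_i\in\mathbf F$ and an integer $N_i$ with
$$
E_{y_i}^{f_i}\sum_{n<\sigma_{S_i}\wedge N_i}s_{f_i}(x_n)>i+1 .
$$
Apply Lemma 4.4 to the average of $\varphi$ and the laws of $x_0,\dots,x_{N_i-1}$ under $P_{y_i}^{f_i}$. This gives a Doeblin set $S_{i+1}\supset S_i$ such that $\varphi(S_{i+1})>1-1/i$ and
$$
N_i\|s\|\,P_{y_i}^{f_i}(x_n\notin S_{i+1}\text{ for some }n<N_i)\le1.
$$
Let $\theta_i:=\inf\{n\ge0:x_n\notin S_{i+1}\setminus S_i\}$. Outside the event in the last display, $\theta_i\wedge N_i=\sigma_{S_i}\wedge N_i$. Hence
$$
E_{y_i}^{f_i}\sum_{n<\theta_i}s_{f_i}(x_n)>i.\tag{6}
$$

Define $f:=f_i$ on $S_{i+1}\setminus S_i$ for each $i\geq 1$, and $f:=f_0$ elsewhere. The left side of (6) involves $f_i$ only on $S_{i+1}\setminus S_i$, so (6) also holds with $f$ in place of $f_i$.

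The union of the $S_i$ has $\varphi$-measure one. By Lemma 4.2(a), $\psi_f(S_k)>0$ for some $k$. For $i\ge k$ we have $\theta_i\le\sigma_{S_k}$, so
$$
E_{y_i}^f\sum_{n<\sigma_{S_k}}s_f(x_n)>i\qquad\forall i\ge k.
$$
Thus $s_f$ is not special for $Q_f$, contrary to the hypothesis. ∎

*Proof of Theorem 3.8.* Take $S$ from Lemma 5.1. For $0<\beta<1$, the contraction principle gives a unique bounded solution of
$$
g_\beta=I_{S^c}\max\Big\{0,\ \max_a[\beta Qg_\beta-\ell']\Big\}.
$$
If $f\in\mathbf F$ attains the inner maximum, then $g_\beta\le I_{S^c}(s_f+\beta Q_fg_\beta)$. Iteration gives $g_\beta\le U(S)$. As $\beta\uparrow1$, the functions $g_\beta$ increase to some $g$ with $0\le g\le U(S)$, and $Qg-g\le\ell'$ off $S$. With $b:=U(S)+\|s\|$ it follows that
$$
Qg-g\le\ell'+bI_S\quad\text{on }\mathbf K.\tag{7}
$$

Choose a positive integer $L\ge4b$, and then $n$ with $S\subset\Gamma_{L,n}$. Put $\varepsilon:=2^{-n-1}$ and $R:=U(S)+n/4$. Let $\varphi(B)\ge1-\varepsilon$ and $\rho:=\rho_{B,n}$. Off $B$, equation (5) gives $2\rho\le2c+Q\rho$ for every control, and therefore
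$$
\rho-Q\rho\le2c-\rho\le2c-LI_S.\tag{8}
$$
The function $u:=g+(n-\rho)/4$ takes values in $[0,R]$. By (7) and (8), $Qu-u\le\ell'+\frac12c=\ell$ off $B$. ∎

*Proof of Theorem 3.9.* Now $c\equiv0$ is inf-compact. For this choice $\rho_{B,n}=nr_B$, where
$$
r_B=1\ \text{ on }B,\qquad r_B=\tfrac12\min_aQr_B\ \text{ off }B.
$$
Iteration gives $r_B(x)\le E_x^\pi2^{-\sigma_B}$ for all $\pi$, with equality for a minimizer $f\in\mathbf F$.

We claim that there is $\varepsilon_0>0$ such that $r_B>0$ everywhere whenever $\varphi(B)\ge1-\varepsilon_0$. If not, choose $B_n$ with $\varphi(B_n)\ge1-2^{-n}$ such that $r_{B_n}$ has a zero. Put $H_n:=\bigcap_{i\ge n}B_i$ and $Z_n:=\{r_{H_n}=0\}$. The sets $Z_n$ are nonempty and decreasing, $Z_n\cap H_n=\emptyset$, and $Z_n$ is absorbing for some $f_n\in\mathbf F$.

Let $Z:=\bigcap_nZ_n$. Lemma 4.1, applied to the functions $Q(Z_n^c|x,a)$, gives $f_\infty\in\mathbf F$ with $Q_{f_\infty}(Z|x)=1$ for $x\in Z$. Define $f:=f_n$ on $Z_n\setminus Z_{n+1}$ and $f:=f_\infty$ elsewhere. Every $Z_n$ is $Q_f$-absorbing, so $\psi_f(Z)=1$. But $Z$ is disjoint from $\bigcup_nH_n$, which has $\varphi$-measure one. This contradicts Lemma 4.2(a) and proves the claim.

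By Lemma 4.4 there is a Doeblin set $S$ with $\varphi(S)\ge1-\varepsilon_0$. Put $w:=r_S$, so that $0<w\le1$. Fix $n$ with $S\subset\Gamma_{1,n}$.

Let $\mathcal H$ be the class of bounded $g\ge0$ with $g\ge\frac12\min_aQg$ on $X$. It contains every $r_B$. Approximating $r_B$ successively from $0$ shows that
$$
g\in\mathcal H,\quad g\ge t\text{ on }B\quad\Longrightarrow\quad g\ge t\,r_B.\tag{9}
$$
If $\varphi(B)>1-2^{-n}$, then $r_B\ge1/n$ on $S$, and (9) gives $r_B\ge w/n$. This proves (a).

Now let $g\in\mathcal H$ be strictly positive. Then $\varphi(g\ge t)>1-2^{-n}$ for some $t>0$, so $g\ge tw/n$ by (9). Thus every strictly positive member of $\mathcal H$ dominates a positive multiple of $w$.

If $B$ is accessible for every $Q_f$, then $r_B$ is strictly positive, and (c) follows. If $B$ is accessible for a given $Q_f$, the corresponding function $p_B$ of Remark 3.2 is a strictly positive member of $\mathcal H$. Hence $w$ is special for $Q_f$. Taking for $B$ an accessible small set of $Q_f$ shows that $\{w\ge t\}$ is petite [15, Theorem 5.2.2 and Proposition 5.5.4]. Finally, $\{w\ge t\}$ contains $S$, which is accessible because $E_x^f2^{-\sigma_S}\ge w(x)>0$. ∎

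## 6. Proof of Theorem 3.7 and its corollaries

Assumptions 3.4 and 3.5 are in force until the end of the proof of the theorem. Put
$$
\ell:=C-\bar\lambda\tau,\qquad c:=\ell^+,\qquad s:=\ell^-.
$$
Both $\ell$ and $\frac12c-s$ satisfy the hypotheses of Theorem 3.8. For $\lambda\in\mathbb R$ and $u:X\to(-\infty,\infty]$ bounded below, define
$$
T_\lambda u:=\min_a\{C-\lambda\tau+Qu\}.
$$
By Lemma 4.1, the minimum is attained in $\mathbf F$, and
$$
u_i\uparrow u,\quad\lambda_i\downarrow\lambda\quad\Longrightarrow\quad T_{\lambda_i}u_i\uparrow T_\lambda u.\tag{10}
$$
Let
$$
\lambda^*:=\sup\{\lambda:u\le T_\lambda u\text{ for some bounded }u\}.
$$
Iterating the inequality $u\le T_\lambda u$ shows that for each $\lambda<\lambda^*$ there is a constant $b_\lambda$ with
$$
E_x^\pi\sum_{k<n}(C-\lambda\tau)(x_k,a_k)\ge-b_\lambda\qquad\forall x,\ \pi,\ n.\tag{11}
$$
Below, $t_n$ stands for $E_x^\pi\sum_{k<n}\tau(x_k,a_k)$, for the policy and initial state under discussion.

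**Lemma 6.1.** *We have $\lambda^*>-\infty$, and $\liminf_nJ_n(\pi,x)\ge\lambda^*$ for all $\pi$ and $x$. In particular, $\lambda^*\le j<\bar\lambda$.*

*Proof.* Apply Theorem 3.8 to $\frac12c-s$, with any $f_0$. By Lemma 4.1(b), the sets
$$
B_N:=\big\{x:\min_a[N\tau+\tfrac12c]\ge R+\|s\|\big\}
$$
increase to $X$. Choose $N$ with $\varphi(B_N)\ge1-\varepsilon$, and let $u$ be the corresponding function. Then
$$
Qu-u\le\tfrac12c-s+N\tau=C-(\bar\lambda-N)\tau-\tfrac12c\quad\text{on }\mathbf K.\tag{12}
$$
Off $B_N$ this follows from (4), and on $B_N$ from $Qu-u\le R$. Hence $-u\le T_{\bar\lambda-N}(-u)$, and $\lambda^*\ge\bar\lambda-N$.

Fix $\pi$ and $x$. If $t_n\to\infty$, the second assertion follows from (11). Suppose that $t_n$ is bounded. Put $V_0:=0$ and $V_{n+1}:=\min_a[c+\tau+QV_n]$. By Lemma 4.1, these functions increase to a solution of $V_\infty=c_f+\tau_f+Q_fV_\infty$ for some $f\in\mathbf F$. Assumption 3.4(c) forces $V_\infty\equiv\infty$. Since $E_x^\pi\sum_{k<n}(c+\tau)(x_k,a_k)\ge V_n(x)$, we get $E_x^\pi\sum_{k<n}c(x_k,a_k)\to\infty$. Summing (12) now gives $J_n(\pi,x)\to\infty$. ∎

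**Lemma 6.2.** *Fix $f_0\in\mathbf F$, and let $\varphi,\varepsilon,R$ be as in Theorem 3.8 for $\ell$. Suppose that $\lambda<\bar\lambda$, $\varphi(B)\ge1-\varepsilon$, $g$ is bounded below, and $g\ge T_\lambda g$ off $B$. Then*
$$
\inf_Xg\ge\inf_Bg-R.
$$

*Proof.* Let $u$ satisfy (4), and let $f$ attain the minimum in $T_\lambda g$. Adding the two inequalities gives
$$
(\bar\lambda-\lambda)\tau_f+Q_f(g+u)\le g+u\quad\text{off }B.
$$
If $g(x)<\infty$, then $E_x^f\sum_{n<\sigma_B}\tau_f(x_n)<\infty$. By Assumption 3.4(c), $\sigma_B<\infty$ $P_x^f$-a.s. Optional stopping and Fatou's lemma yield
$$
g(x)+R\ge E_x^f(g+u)(x_{\sigma_B})\ge\inf_Bg.\qquad∎
$$

From now on we write $T:=T_{\lambda^*}$ and $T^fu:=C_f-\lambda^*\tau_f+Q_fu$.

**Lemma 6.3.** *For each $f_0\in\mathbf F$ there are a set $B$ with $\psi_{f_0}(B)>0$, a constant $R'$, and a function $g:X\to[0,\infty]$ such that $Tg\le g$ and*
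$$
g(x)\le W(x):=R'+E_x^{f_0}\sum_{n<\sigma_B}(C_{f_0}-\lambda^*\tau_{f_0})^+(x_n).\tag{13}
$$
*In particular, $g$ is finite on $B$.*

*Proof.* Take $\varphi,\varepsilon,R$ from Lemma 6.2, and put $R':=R+1$. For $\lambda>\lambda^*$ define
$$
u_0:=0,\qquad u_{n+1}:=\min\{0,T_\lambda u_n\}.
$$
These functions are bounded and decrease with $n$. If they were uniformly bounded, their limit would satisfy $u\le T_\lambda u$, contrary to the definition of $\lambda^*$. Thus $\inf u_n\to-\infty$. Moreover, $u_n\ge\min\{0,T_\lambda u_n\}$.

Now choose $\lambda_i\downarrow\lambda^*$ with $\lambda^*<\lambda_i<\bar\lambda$. Apply the construction with $\lambda=\lambda_i$, and put $g_i:=u_n-\inf u_n$ for a sufficiently large $n$. Then
$$
\inf g_i=0,\qquad g_i\ge\min\{R'+i,\ T_{\lambda_i}g_i\}.\tag{14}
$$
In particular, $g_i\ge T_{\lambda_i}g_i$ off the set $\{g_i>R'\}$. If this set had $\varphi$-measure at least $1-\varepsilon$, Lemma 6.2 would give $\inf g_i\ge1$. Hence $\varphi(g_i\le R')>\varepsilon$ for all $i$.

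Let $g_\infty:=\liminf_ig_i$ and $B:=\{g_\infty\le R'\}$. Then $B$ contains the upper limit of the sets $\{g_i\le R'\}$, so $\varphi(B)\ge\varepsilon$. By (14), the functions $\underline g_i:=\inf_{k\ge i}g_k$ satisfy
$$
\underline g_i\ge\min\{R'+i,\ T_{\lambda_i}\underline g_i\}.
$$
Letting $i\to\infty$ and using (10), we obtain $g_\infty\ge Tg_\infty$.

Finally, put $g:=\min\{g_\infty,W\}$. Where $g=g_\infty$, we have $g\ge Tg_\infty\ge Tg$. Any other point lies off $B$, and there $g=W\ge T^{f_0}W\ge Tg$. ∎

**Lemma 6.4.** *Suppose that $g$ is bounded below, $g\not\equiv\infty$, and $T^fg\le g$ for some $f\in\mathbf F$. Then $X_g:=\{g<\infty\}$ is $Q_f$-absorbing, and:*

(a) *$J(f,x)\le\lambda^*$ for $x\in X_g$.*

(b) *$E_x^f\sum_{n<\sigma_B}(|C_f|+\tau_f)(x_n)<\infty$ whenever $x\in X_g$ and $\psi_f(B)>0$. Moreover, $Q_f$ is Harris recurrent on $X_g$, and positive Harris recurrent there if $\inf\tau>0$.*

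(c) *$T^fg=g$ $\psi_f$-a.e.*

*Proof.* On $X_g$ we have $Q_fg<\infty$, so $X_g$ is absorbing. Put $e:=g-T^fg\ge0$ on $X_g$. For $x\in X_g$, iteration gives
$$
E_x^f\sum_{k<n}(C_f-\lambda^*\tau_f+e)(x_k)\le g(x)-\inf g.\tag{15}
$$
Since $t_n\to\infty$, part (a) follows.

(b) Let $\psi_f(B)>0$, and let $G:=G_Bs_f$, computed for $Q_f$. Since $C-\lambda^*\tau=c-s+(\bar\lambda-\lambda^*)\tau$, adding (1) to $T^fg\le g$ gives
$$
c_f+(\bar\lambda-\lambda^*)\tau_f+Q_f(g+G)\le g+G+bI_B.\tag{16}
$$
Starting in $X_g$, the expected sums of $c_f$ and $\tau_f$ before $\sigma_B$ are therefore finite. So is that of $s_f$, and $|C|\le c+s+|\bar\lambda|\tau$.

By Assumption 3.4(c), $\sigma_B<\infty$ a.s. from every point of the absorbing set $X_g$. This is Harris recurrence. If $\inf\tau>0$, take for $B$ an accessible petite set on which $g$ is bounded. Then (16) is Foster's criterion for positive Harris recurrence [15, Theorem 11.3.4].

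(c) Suppose that $B:=\{x\in X_g:e(x)>\eta\}$ is accessible for some $\eta>0$. Summing (16) gives
$$
\liminf_n\frac1{t_n}E_x^f\sum_{k<n}I_B(x_k)>0 .
$$
On the other hand, (11) and (15) give, for every $\lambda<\lambda^*$,
$$
\limsup_n\frac1{t_n}E_x^f\sum_{k<n}e(x_k)\le\lambda^*-\lambda .
$$
Since $e\ge\eta I_B$, these statements are incompatible. ∎

*Proof of Theorem 3.7.* (a) Fix $f_0\in\mathbf F$ and take $g$ from Lemma 6.3. Let $f^*$ attain the minimum in $Tg$, and put $\psi^*:=\psi_{f^*}$. Lemmas 6.1 and 6.4(a) give $j=\lambda^*$, which is finite. We pass from the inequality $Tg\le g$ to the equation in three steps. Consider the class
$$
\mathcal S:=\{z:\ z\text{ is bounded below},\ Tz\le z\le g,\ z=g\ \ \psi^*\text{-a.e.}\},
$$
which contains $g$.

*Step 1: $\mathcal S$ is closed under countable infima and under $T$.* Apply Lemma 6.2 to $z\in\mathcal S$, with $f^*$ in place of $f_0$ and with $B=\{z=g\}$. It shows that the members of $\mathcal S$ have a common lower bound. Since $T$ is monotone, $\mathcal S$ is closed under countable infima.

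For closure under $T$, we only have to show that $Tz=z$ $\psi^*$-a.e. for $z\in\mathcal S$. By Lemma 6.4(c), there is a $Q_{f^*}$-absorbing set $H$ on which $z=g=T^{f^*}g<\infty$. Because $H$ is absorbing, $T^{f^*}z=z$ on $H$. Put $N:=\{x\in H:Tz(x)<z(x)\}$.

Let $f'$ equal $f^*$ on $H\setminus N$ and attain the minimum in $Tz$ elsewhere. Then $T^{f'}z\le z$, with strict inequality on $N$. By Lemma 6.4(c), $\psi_{f'}(N)=0$. So there is a $Q_{f'}$-absorbing set $H'$ disjoint from $N$. By Lemma 4.2(a), $H\cap H'$ is nonempty. Since $f'=f^*$ on this intersection, it is $Q_{f^*}$-absorbing. Hence $\psi^*(N)=0$, as required.

*Step 2: the equation on a set that no control can leave.* Take $\mu$ from Lemma 4.3, with $\psi=\psi^*$. The functional $z\mapsto\int\arctan z\,d\mu$, where $\arctan\infty:=\pi/2$, attains its minimum over $\mathcal S$ at the infimum $z$ of a minimizing sequence. Since $Tz\in\mathcal S$ and $Tz\le z$, we have $Tz=z$ $\mu$-a.e. Lemma 4.3 gives a set $Y$ such that
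$$
\psi^*(Y)=1,\qquad Tz=z\ \text{ on }Y,\qquad Q(Y|x,a)=1\quad\forall x\in Y,\ a\in A(x).
$$

*Step 3: extension to $X$.* Apply Theorem 3.8 to $\ell$, with $f^*$ in place of $f_0$ and with $B=Y$. It gives a bounded $u\ge0$ with $Qu-u\le\ell$ off $Y$. Define
$$
z_0:=z\ \text{ on }Y,\qquad z_0:=\inf z-u\ \text{ off }Y.
$$
Then $\inf z-u\le z_0\le z$ on $X$. On $Y$ we have $Tz_0=Tz=z_0$, because no control leaves $Y$. Off $Y$, since $C-\lambda^*\tau\ge\ell$,
$$
Tz_0\ge\inf z+\min_a[\ell-Qu]\ge\inf z-u=z_0.
$$
Thus $T^nz_0$ increases with $n$, and $T^nz_0\le T^nz\le g$. By (10), its limit is a fixed point of $T$ that is bounded below and at most $g$. Adding a constant gives a solution $h\ge0$ of (2) with
$$
h\le g+\text{const}.\tag{17}
$$
In particular, $X_0\neq\emptyset$. A minimizer exists by Lemma 4.1(a).

(b) Apply Lemma 6.4 to $h$ and $f$, and use Lemma 6.1.

(c) If $f_0$ is regular, then $h$ is finite by (13) and (17). Under (3), for the set $B$ in (13),
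$$
E_x^{f_0}\sum_{n<\sigma_B}(|C_{f_0}|+\tau_{f_0})(x_n)\le V(x)+\|G_Bs_0\|,
$$
which gives the stated bound on $h$. Conversely, if $h$ is finite, every minimizer is regular by Lemma 6.4(b). ∎

*Proof of Corollary 3.10.* By Lemma 4.2(b), $Qv\le\alpha v+b$ on $\mathbf K$ for some constant $b\geq 0$. Hence
$$
E_x^\pi v(x_n)\le\alpha^nv(x)+b/(1-\alpha),\tag{18}
$$
and so $j<\bar\lambda:=1+\gamma b/[(1-\alpha)m]$. Put
$$
\kappa:=\frac{\gamma+\bar\lambda M}{1-\alpha},\qquad\widetilde C:=C+\kappa(v-Qv).
$$
The expected $n$-stage costs for $\widetilde C$ and $C$ differ by $\kappa[v(x)-E_x^\pi v(x_n)]$. By (18), the upper and lower limits of $J_n$ are the same for the two costs.

The function $\widetilde C$ is l.s.c. in $a$. It satisfies $\widetilde C-\bar\lambda\tau\ge-\kappa b$, and $\widetilde C_f-\bar\lambda\tau_f\ge-\kappa s_f$ for every $f$. So Assumptions 3.4 and 3.5 hold for $\widetilde C$. Since $|\widetilde C|+\tau$ is at most a multiple of $v$, condition (3) holds with $V$ a multiple of $v$. Theorem 3.7 gives a solution $\widetilde h$ of the ACOE for $\widetilde C$, with $\widetilde h/v$ bounded. Then $h:=\widetilde h-\kappa v$ solves (2) and has the same minimizers. ∎

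*Proof of Corollary 3.11.* For each $f$, the set $B:=\{\tau_f>t\}$ is accessible for some $t>0$, and hence is visited infinitely often. So Assumption 3.4 holds. Applying (1) to the special function $\gamma w$ gives a bounded $G$ with $C_f+Q_fG\le G+(b/t)\tau_f$. Hence $j<\infty$. Assumption 3.5 now holds for every $\bar\lambda>j$, and (3) holds with $V=0$ and $s_0=\gamma w$. Apply Theorem 3.7. ∎

## 7. Examples

The first two examples show that the uniform conditions of the earlier theory do not follow from our hypotheses. In both, the transition densities are at most $2$ with respect to a probability measure. For each strictly positive bounded $p$ we then have $\inf_{\mathbf K}Qp>0$. By Remark 3.2, irreducibility of $Q_f$ therefore makes every bounded nonnegative function special for $Q_f$. So Theorem 3.7 applies to all $C$ and $\tau$ that satisfy Assumption 3.4 and have $j<\infty$.

**Example 7.1** (no common minorizing measure). Let $X$ be the circle $\mathbb R/\mathbb Z$, and $A(x)=\{0,1\}$. The next state is uniform on the arc $(x,x+\frac12)$ under the control $0$, and on $(x-\frac12,x)$ under the control $1$.

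*Every $Q_f$ is irreducible with respect to Lebesgue measure.* It suffices to show that every absorbing set $Z$ has measure one. After a rotation, $Z$ contains almost all of $(0,\frac12)$. Suppose that $Z^c$ has positive measure. Then there is a nonempty open interval of points $x\in(0,\frac12)$ for which both $(\frac12,x+\frac12)$ and $(x+\frac12,1)$ meet $Z^c$ in positive measure. One such $x$ lies in $Z$. From it, both controls leave $Z$ with positive probability, a contradiction.

*For every probability measure $\nu$ there is $f\in\mathbf F$ such that*
$$
\sum_{n\ge1}b_nQ_f^n(\cdot|x)\ge\eta\,\nu(\cdot)\tag{19}
$$
*fails for every $x$, every $\eta>0$ and every probability vector $(b_n)$.* This is clear unless $\nu$ has a density. If it has one, choose a Lebesgue point $z$ at which the density is positive. Let $f$ always select an arc that does not contain $z$.

The arc selected at $x$ can contain $y$ only if $x$ or $x+\frac12$ lies on the short arc between $y$ and $z$. Such points $x$ form a set of measure at most $2\operatorname{dist}(y,z)$. So, for $n\ge2$, the density of $Q_f^n(\cdot|x)$ at $y$ is at most $8\operatorname{dist}(y,z)$. The density of $Q_f(\cdot|x)$ vanishes on a one-sided neighbourhood of $z$. Hence (19) contradicts the choice of $z$.

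Thus the minorization in [13, Assumption 3.2] does not follow from common irreducibility, even if several steps or a resolvent are allowed.

**Example 7.2** (no uniform ergodicity). Let $X=[0,1)$, and let $A(x)=\{0\}\cup\{\pm1/n:n\ge1\}$, a compact set. With $\chi_n$ the $n$th Rademacher function, define
$$
Q(dy|x,0):=dy,\qquad Q(dy|x,\pm1/n):=[1\pm(1-1/n)\chi_n(y)]\,dy .
$$
Since $\int u\chi_n\,dy\to0$ for bounded $u$, Assumption 3.3(a) holds. The densities are positive, so Assumption 3.3(b) holds with $\psi_f$ equal to Lebesgue measure.

For the policy $f_n(x):=\chi_n(x)/n$ we have $Q_{f_n}\chi_n=(1-1/n)\chi_n$. Hence no geometric rate of convergence is common to all stationary policies, whatever the weight function. In particular, the estimate of [13, Lemma 4.2] fails.

Under the constant control $1/n$, the set $\{\chi_n=-1\}$ has measure $\frac12$ and mean entrance time $2n$ from outside. So in Theorem 3.8, with $\ell\equiv-1$, one cannot take $\varepsilon=\frac12$.

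**Example 7.3** (a model with additive noise). Let $X=\mathbb R^d$, and let the states at the decision epochs satisfy
$$
x_{n+1}=\Phi(x_n,a_n)+\xi_n .
$$
Here the $\xi_n$ are i.i.d. with an almost everywhere positive density, and $\Phi$ is measurable and continuous in $a$. Let $\tau$ be continuous in $a$, with $0<m\le\tau\le M$. Let $C\ge0$ be inf-compact, and suppose that $\Phi$ is bounded on each set $\{(x,a):C(x,a)\le r\}$.

Translation is continuous in $L^1$, so Assumption 3.3(a) holds. Each $Q_f$ is irreducible, with $\psi_f$ equivalent to Lebesgue measure. If $B$ has positive measure, then $Q(B|x,a)$ is a positive continuous function of $\Phi(x,a)$. It is therefore bounded away from zero on each set $\{C\le r\}$. Since $p_B\ge\frac12Q_f(B|\cdot)$, Remark 3.2 shows that $(\bar\lambda\tau_f-C_f)^+$ is special for every $\bar\lambda$ and every $f$.

Consequently, Theorem 3.7 applies as soon as one policy has finite average cost from one initial state. The ACOE then has a solution that is finite Lebesgue-almost everywhere. On the set where it is finite, every minimizer is positive Harris recurrent and strong AC-optimal. No continuity in the state is required, and other stationary policies may be transient.

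## References

[1] A. Arapostathis and V. S. Borkar, *Average cost optimal control under weak ergodicity hypotheses: relative value iterations*, arXiv:1902.01048.

[2] V. S. Borkar, *On minimum cost per unit time control of Markov chains*, SIAM J. Control Optim. 22 (1984), 965–978.

[3] R. Dekker, A. Hordijk and F. M. Spieksma, *On the relation between recurrence and ergodicity properties in denumerable Markov decision chains*, Math. Oper. Res. 19 (1994), 539–559.

[4] A. Federgruen, A. Hordijk and H. C. Tijms, *A note on simultaneous recurrence conditions on a set of denumerable stochastic matrices*, J. Appl. Probab. 15 (1978), 842–847.

[5] E. A. Feinberg and P. O. Kasyanov, *MDPs with setwise continuous transition probabilities*, Oper. Res. Lett. 49 (2021), 734–740.

[6] E. A. Feinberg and Y. Liang, *On the optimality equation for average cost Markov decision processes and its validity for inventory control*, arXiv:1609.08252.

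[7] E. Gordienko and O. Hernández-Lerma, *Average cost Markov control processes with weighted norms: existence of canonical policies*, Appl. Math. (Warsaw) 23 (1995), 199–218.

[8] O. Hernández-Lerma, *Existence of average optimal policies in Markov control processes with strictly unbounded costs*, Kybernetika 29 (1993), 1–17.

[9] O. Hernández-Lerma and J. B. Lasserre, *Further Topics on Discrete-Time Markov Control Processes*, Springer, New York, 1999.

[10] N. Jain and B. Jamison, *Contributions to Doeblin's theory of Markov processes*, Z. Wahrsch. Verw. Gebiete 8 (1967), 19–40.

[11] A. Jaśkiewicz, *An approximation approach to ergodic semi-Markov control processes*, Math. Methods Oper. Res. 54 (2001), 1–19.

[12] A. S. Kechris, *Classical Descriptive Set Theory*, Springer, New York, 1995.

[13] F. Luque-Vásquez and O. Hernández-Lerma, *Semi-Markov control models with average costs*, Appl. Math. (Warsaw) 26 (1999), 315–331.

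[14] S. P. Meyn, *The policy iteration algorithm for average reward Markov decision processes with general state space*, IEEE Trans. Automat. Control 42 (1997), 1663–1680.

[15] S. P. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability*, Springer, London, 1993.

[16] J. Neveu, *Potentiel markovien récurrent des chaînes de Harris*, Ann. Inst. Fourier (Grenoble) 22 (1972), no. 2, 85–130.

[17] E. Nummelin, *General Irreducible Markov Chains and Non-Negative Operators*, Cambridge Univ. Press, Cambridge, 1984.

[18] M. Schäl, *Average optimality in dynamic programming with general state space*, Math. Oper. Res. 18 (1993), 163–172.

[19] O. Vega-Amaya, *The average cost optimality equation: a fixed point approach*, Bol. Soc. Mat. Mexicana 9 (2003), 185–195.

[20] H. Yu, *Average cost optimality inequality for Markov decision processes with Borel spaces and universally measurable policies*, SIAM J. Control Optim. 58 (2020), 2469–2502.
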